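\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\sel}[1]{{\textstyle\bigvee} #1.\,}
\newcommand{\iter}{{*}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\glue}{\mathrm{glue}}
\newcommand{\Fib}{\mathrm{Fib}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\row}{\mathit{row}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\Edge}{\mathit{Edge}}

\title{A Decidability Boundary for Pure Linked Data Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the algebra of Horne and Sassone for Linked Data, select quantifiers prevent nested iterations from being merged. This work determines the effect of nesting on the decidability of the algebra. The setting is the pure queries, which have no continuations and no constraints other than true and false. The order induced by bisimulation on pure queries is shown to be decidable whenever one of the two queries has no nested iteration, however deeply the other is nested. If both queries may nest two iterations, then the order and bisimilarity are $\Pi^0_1$-complete. With disequality constraints, both are undecidable without any nesting. The pure queries which can be denested form a recursively enumerable set. In contrast, for each $d\ge2$, the set of pure queries bisimilar to one of iteration depth at most $d$ is $\Sigma^0_2$-complete.
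\end{abstract}

\section{Introduction}

A query over Linked Data is often rewritten before it is sent to the servers which hold the data. Horne and Sassone~\cite{HS} justify such rewrites by an algebra, which they verify by bisimulation. Their queries are built from triples using choice, tensor, select and iteration. The two sides of a tensor are answered by separate triples, so the demands of a query form a set of multisets of triples.

Without select, these queries are commutative regular expressions. Nested iterations can then be removed, and equations are decided by Presburger arithmetic~\cite{GS}. Horne and Sassone point out that removing nested iterations is no longer possible when select is present. Their example has the following shape. It asks for any number of people, each with any number of addresses.
\[
\iter\sel{a}\sel{n}\bigl((a\ \mathit{name}\ n)\otimes\iter\sel{e}(a\ \mathit{email}\ e)\bigr)
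\]
This work asks what the failure of denesting costs. Can a rewrite still be checked by an algorithm? Can an optimiser discover that some nesting is unnecessary?

The questions are studied for \emph{pure} queries, which have no continuations and no constraints other than true and false. The \emph{depth} of a query is the greatest number of nested iterations, and a query of depth at most one is \emph{flat}. The main result is that the order $U\le V$ of the algebra is decidable for pure queries if either $U$ or $V$ is flat (Theorem~\ref{thm:main}). The result is sharp in two senses. The order is undecidable when both queries have depth two (Theorem~\ref{thm:undecidable}). It is also undecidable for two flat queries if the constraint $a\ne b$ is admitted (Proposition~\ref{prop:diseq}). Hence an optimiser can find and certify a flat form of a pure query whenever there is one. No such procedure exists for any target depth greater than one (Theorem~\ref{thm:depth}).

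The closest earlier work concerns infinite alphabets. Pure queries denote rational sets of data vectors in the sense of Hofman, Juzepczuk, Lasota and Pattathurajan~\cite{HJLP}, who show that star height one does not suffice for such sets. Danieli~\cite{Danieli} shows that every star height occurs. Those results concern expressive power, while the algorithms in~\cite{HLT,HR} decide whether a single data vector is a sum of renamed generators. The present work compares two infinite sets, one of which has arbitrary star height. For words, inclusion is decidable for register automata without disequality tests~\cite[Remark~3.3]{FMU}. By Theorem~\ref{thm:undecidable}, forbidding disequality is not enough in the commutative setting. Containment has also been studied for SPARQL under its standard semantics~\cite{LPPS,PS}. That problem is different, since it compares maximal answers and allows a triple to be used repeatedly.

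Section~\ref{sec:syntax} recalls the queries and gives a normal form. Section~\ref{sec:labels} cuts multisets of triples into bounded pieces. Section~\ref{sec:decide} uses these pieces to reduce the order to a problem about weighted trees, which is then solved. Section~\ref{sec:limits} proves the lower bounds and the results on denesting.

\section{A syntax and semantics for pure queries}
\label{sec:syntax}

URIs and literals form two infinite sorts. Both are called \emph{names} here, as are the variables which range over them. All substitutions and maps on names preserve sorts. A \emph{label} is a finite multiset of triples. The union of labels is written $E\otimes F$ and the empty label is $\I$. Triples are always counted with multiplicity.

\subsection{The labels of a query}

Pure queries are generated by the following grammar, where $C$ is a triple.
\[
U ::= 0 \mid \I \mid C \mid U\oplus U \mid U\otimes U \mid \sel{a}U \mid \iter U
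\]
The labelled transition system of~\cite{HS}, with no alias assumptions, allows $U$ to input exactly the labels in the following set $\sem U$.
\begin{gather*}
\sem0=\emptyset \qquad \sem\I=\{\I\} \qquad \sem C=\{C\} \qquad \sem{U\oplus V}=\sem U\cup\sem V\\
\sem{U\otimes V}=\{E\otimes F \mid E\in\sem U,\ F\in\sem V\} \qquad
\sem{\sel aU}=\bigcup_b\sem{U\{b/a\}} \qquad
\sem{\iter U}=\bigcup_{n\ge0}\sem{U^n}
\end{gather*}
Bisimilarity is written $\sim$, and $U\le V$ means $U\oplus V\sim V$. For pure queries both relations depend only on labels.

\begin{lemma}[Labels determine the order]
\label{lem:labels}
For pure queries, $U\sim V$ iff $\sem U=\sem V$, and $U\le V$ iff $\sem U\subseteq\sem V$. Furthermore, $\sem U$ is closed under every map on names, injective or not, which fixes the free names of $U$.
\end{lemma}
\begin{proof}
A transition of a query without continuations leads to a parallel composition of empty processes, which has no transitions. This gives the first two claims. The third follows from $h\sem U\subseteq\sem{hU}$, which holds for all maps $h$ by induction on $U$.
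\end{proof}

\paragraph{Alias assumptions.}
In~\cite{HS}, a set $\beta$ of aliases generates a preorder $\sqsubseteq$ on URIs, and the query $C$ inputs any triple which is pointwise below $C$. A finite $\beta$ can be eliminated without changing depth. Let $K_\beta$ be the set of URIs in $\beta$, and keep bound names outside $K_\beta$. Define
\[
C^\circ=\bigoplus_{C'\sqsubseteq C}C'
\qquad\qquad
(\sel aU)^\circ=\bigl(\sel aU^\circ\bigr)\oplus\bigoplus_{b\in K_\beta}(U\{b/a\})^\circ,
\]
and let the translation commute with the other operators. Let $\sigma$ be a substitution fixing $K_\beta$. By induction, $\sem{U^\circ\sigma}$ is contained in the set of labels of $U\sigma$ under $\beta$, with equality if $\sigma$ sends no further name into $K_\beta$. Thus Theorem~\ref{thm:main} extends to finite sets of aliases. From now on $\beta$ is empty.

\subsection{A normal form for queries}

A \emph{pattern} is a query of the form
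\[
t=\sel{a_1}\cdots\sel{a_p}(B\otimes\iter t_1\otimes\dots\otimes\iter t_m),
\]
where $p,m\ge0$, the \emph{base} $B$ is a label, and the $t_i$ are patterns. The shape resembles the pattern trees of~\cite{LPPS}. Bound names are kept distinct from each other and from all free names. The occurrences of subpatterns of $t$ are its \emph{types}. They form a tree with root $t$, whose height is the depth of $t$.

An \emph{unfolding} of $t$ is a finite tree $T$ in which each node has a type. The root has type $t$, and the type of a child is a child of the type of its parent. Each node \emph{creates} fresh copies of the names bound at the head of its type. Each node also contributes the base of its type, written with the names created by that node and its ancestors. The union of these contributions is the label $E(T)$.

\begin{lemma}[Normal form]
\label{lem:normal}
Every pure query is effectively bisimilar to a finite sum of patterns of no greater depth. The labels of a pattern $t$ are obtained from the labels $E(T)$ by substituting arbitrary names for the created names. Hence, for pure $V$, we have $t\le V$ iff $E(T)\in\sem V$ for every unfolding $T$ of $t$.
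\end{lemma}
\begin{proof}
Move choices outwards, using distributivity of tensor and select over finite sums and the laws $\iter(U\oplus V)\sim\iter U\otimes\iter V$ and $\iter0\sim\I$. Then move selects out of tensors, renaming bound names. The second claim is an induction on $t$. The third follows by Lemma~\ref{lem:labels}, since created names are not free in $V$.
\end{proof}

\section{A decomposition for labels}
\label{sec:labels}

Labels whose connected pieces have bounded size can be represented by vectors. This section shows that queries define semilinear sets of such vectors. It then shows how to cut larger pieces without losing relevant information.

The following classical facts are used throughout~\cite{GS,Schrijver}. A \emph{linear} subset of $\N^g$ has the form $b+\N p_1+\dots+\N p_m$, and a \emph{semilinear} set is a finite union of linear sets. The semilinear sets are effectively the sets definable in Presburger arithmetic. Each is defined by a computable Boolean combination of linear inequalities and congruences. The monoid generated by a semilinear set is effectively semilinear. The solutions in $\N$ of a homogeneous system of linear equations form a monoid with a computable finite set of generators.

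\subsection{Components and covers}

Let $K$ be a finite set of names. Join two occurrences of triples in a label when they share a name outside $K$. The connected components of this graph are the \emph{$K$-components} of the label. Let $M_K$ be the set of labels, up to bijective renaming of the names outside $K$. The sum $E+_KF$ is the union of $E$ and $F$ after their names outside $K$ have been renamed apart. This makes $M_K$ the free commutative monoid on the connected labels.

For $n\ge1$, let $M_K^n$ consist of the labels whose $K$-components have at most $n$ triples. There are finitely many such components up to renaming, so $M_K^n$ is identified with some $\N^g$.

\begin{definition}[Cover]
A label $D$ covers $E$ over $K$, written $D\to_KE$, if $E=h(D)$ for a map $h$ which fixes each name in $K$ and sends no other name into $K$.
\end{definition}

Covering is transitive and preserves the number of triples. If $K\subseteq K'$, then a cover over $K'$ is also a cover over $K$. For $D\in M_K$ and $D'\in M_{K'}$, write $D\rightsquigarrow D'$ if $D'$ is obtained as follows. Take a copy of $D$ which avoids $K'\setminus K$, and replace some of its names outside $K$ by names in $K'\setminus K$. Note that if $D\in M_K^n$ then $D'\in M_{K'}^n$.

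\begin{lemma}[Covers]
\label{lem:covers}
Let $K\subseteq K'$.
\begin{enumerate}
\item $D\to_KE_1+_KE_2$ iff $D=D_1+_KD_2$ for some $D_1\to_KE_1$ and $D_2\to_KE_2$.
\item $D\to_KE$ iff $D\rightsquigarrow D'\to_{K'}E$ for some $D'$.
\item The pairs $(D,E)\in M_K^n\times M_{K'}^m$ with $D\to_KE$ form a monoid with a computable finite set of generators.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A covering map sends each $K$-component into a single $K$-component. Conversely, maps on disjoint sets of names can be combined.

(2) Factor the covering map by first applying it only to the names which it sends into $K'$. Conversely, both steps are covers over $K$.

(3) The relation $\rightsquigarrow$ on $M_K^n\times M_{K'}^n$ is the monoid generated by its finitely many pairs with a connected first entry. By (1), the relation $\to_{K'}$ on $M_{K'}^n\times M_{K'}^m$ is the monoid generated by its finitely many pairs with a connected second entry. Their composite is a linear image of the solutions of the homogeneous system which equates the middle entries.
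\end{proof}

On labels with bounded components, a query of any depth is described by Presburger arithmetic.

\begin{lemma}[Semilinear slices]
\label{lem:slices}
If $V$ is pure and $K$ contains its free names, then $\sem V\cap M_K^n$ is effectively semilinear.
\end{lemma}
\begin{proof}
Call this set the slice of $V$. The proof is by induction on the size of $V$, for all $K$. The cases $0$, $\I$, $C$ and $\oplus$ are immediate.

If $E_1\otimes\dots\otimes E_p$ lies in $M_K^n$, then so does each $E_i$, and $E_1+_K\dots+_KE_p$ covers the product. By Lemma~\ref{lem:labels}, the slice of $V_1\otimes V_2$ therefore consists of the elements of $M_K^n$ covered by an element of the sum of the two slices. Likewise, the slice of $\iter V$ consists of the elements covered by an element of the monoid generated by the slice of $V$. Both sets are semilinear by Lemma~\ref{lem:covers}(3).

For $\sel aV$, take $a\notin K$ and let $K'=K\cup\{a\}$. Up to renaming outside $K$, a label of $\sel aV$ is a label of $V\{b/a\}$ for some $b\in K$, or a label of $V$. The first kind is handled by induction. For the second, a label lies in $M_K^n$ iff it lies in $M_{K'}^n$ and its $K'$-components which mention $a$ have at most $n$ triples in total. There are finitely many possibilities for the sum of these components. For each possibility, the passage from $M_{K'}^n$ to $M_K^n$ is an affine map. Apply these maps to the corresponding parts of the slice of $V$ over $K'$.
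\end{proof}

\subsection{Faithful covers}

A flat query consumes a label in pieces of bounded size. Fix a bound $k\ge1$ on that size. A cover is faithful if it retains every way of dividing the label into such pieces.

\begin{definition}[Faithful cover]
Write $E\Rightarrow_KF$ if $E\to_KF$ and, for all $D\in M_K^k$, $D\to_KF$ implies $D\to_KE$.
\end{definition}

For example, let $\row(a)$ and $\cell(a)$ be triples with distinct predicates, whose only name outside $K$ is the subject $a$. For $k=2$ the following holds.
\[
\row(a_1)\otimes\cell(a_1)\otimes\cell(a_2)^2\otimes\cell(a_3)^2\ \Rightarrow_K\ \row(a)\otimes\cell(a)^5
\]

\begin{lemma}[Faithful covers]
\label{lem:faithful}
Let $K\subseteq K'$.
\begin{enumerate}
\item The relation $\Rightarrow_K$ is reflexive, transitive and compatible with $+_K$.
\item If $E\Rightarrow_{K'}F$ then $E\Rightarrow_KF$.
\item If $E\Rightarrow_KF$ and neither label mentions a name in $K'\setminus K$, then $E\Rightarrow_{K'}F$.
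\end{enumerate}
\end{lemma}
\begin{proof}
Parts (1) and (2) follow from the corresponding parts of Lemma~\ref{lem:covers}. For (3), any cover of $F$ over $K'$ also avoids $K'\setminus K$. Between labels which avoid $K'\setminus K$, the two notions of component and of cover coincide.
\end{proof}

The next lemma bounds the pieces needed for a faithful cover. It is an application of the finiteness of atomic fibres, a notion due to Adams et al.~\cite{AHLM}. The argument for finiteness is that of Maclagan~\cite[Corollary~3.6]{Maclagan}. A related decomposition, from which the word `brick' is borrowed, is used for integer programming in~\cite{CKLPP}. Maclagan's theorem~\cite[Theorem~1.1]{Maclagan} states that, in any infinite family of upward closed subsets of $\N^g$, some member contains another.

Fix $K\subseteq K'$ and bounds $m,n$. A \emph{brick} is a nonempty element of $M_{K'}^m$ with at most $n$ triples. There are finitely many bricks, so a multiset $\ell$ of bricks is a vector. Let $\glue(\ell)\in M_{K'}^m$ be the sum of these bricks under $+_{K'}$. Let $\cut(\ell)\in M_K^n$ be their sum under $+_K$, in which each brick has private copies of the names in $K'\setminus K$. Both maps are linear. Call $\ell$ \emph{faithful} if $\cut(\ell)\Rightarrow_K\glue(\ell)$. By Lemma~\ref{lem:covers}(3), the faithful vectors form an effectively semilinear set.

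\begin{lemma}[Bounded bricks]
\label{lem:bricks}
Given $k$, $m$ and $K\subseteq K'$, one can compute $n\ge1$ such that every element of $M_{K'}^m$ equals $\glue(\ell)$ for some faithful $\ell$.
\end{lemma}
\begin{proof}
Let $(D_j,F_j)$, for $1\le j\le g$, generate the relation $\to_K$ on $M_K^k\times M_{K'}^m$. For $E\in M_{K'}^m$ let $\Fib(E)=\{z\in\N^g\mid\sum z_jF_j=E\}$. The covers of $E$ in $M_K^k$ are the sums $\sum z_jD_j$ with $z\in\Fib(E)$. The fibre is nonempty, since $E$ is covered by the sum of its single triples.

Call a nonempty $E$ atomic if it is not a sum $E'+_{K'}E''$ of nonempty labels with $\Fib(E)=\Fib(E')+\Fib(E'')$. Suppose there are infinitely many atomic elements. By Maclagan's theorem, there are distinct atomic $E$ and $E'$ such that each $z\in\Fib(E)$ is above some $z'\in\Fib(E')$. Then $E-E'$ is a nonempty label and $z-z'\in\Fib(E-E')$. Hence $\Fib(E)=\Fib(E')+\Fib(E-E')$, which is a contradiction.

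So some $n$ bounds the size of all atomic elements. By induction on size, every $E$ is a sum of atomic elements $E_i$ with $\Fib(E)=\sum\Fib(E_i)$. Every cover of $E$ in $M_K^k$ is then a sum of covers of the $E_i$, so the multiset of the $E_i$ is faithful. Finally, for each $n$ the conclusion of the lemma is a Presburger sentence, so a suitable $n$ is found by search.
\end{proof}

\section{A decision procedure for flat queries}
\label{sec:decide}

A flat query on the left of $\le$ is handled directly by Lemma~\ref{lem:slices}. A flat query on the right is harder, because a name selected outside an iteration can be used any number of times. Consider the following queries, where $X$ is a constant triple.
\begin{align*}
U&=\iter X\otimes\iter\sel a\bigl(\row(a)\otimes\iter\cell(a)\bigr)\\
V&=\sel a\bigl(\cell(a)\otimes\iter(\cell(a)\otimes X)\bigr)\otimes\bigl(\iter\sel b\cell(b)\bigr)\otimes\bigl(\iter\sel b\row(b)\bigr)
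\end{align*}
The flat query $V$ accepts an unfolding of $U$ iff some row has more cells than there are copies of $X$. So there is a counterexample to $U\le V$ with $x$ copies of $X$, $y$ rows and $z$ cells iff $z\le xy$. This condition is not semilinear. It is a prequadratic constraint in the sense of Givan et al.~\cite{GMWK}. The useful feature of the example is monotonicity: when the totals are fixed, a longer row can only help $V$.

\subsection{Weighted trees and tests}

The following problem isolates this kind of monotonicity. A \emph{tree system} consists of a finite tree of types and, for each type $s$, a dimension and a semilinear relation $R_s$. Trees are typed in the same way as unfoldings, except that the root may have any type. A \emph{weighted tree} carries at each node $v$ a vector $\lambda(v)$ over $\N$, of the dimension given by its type. It is \emph{valid} if $(\lambda(v),\sigma_1,\dots,\sigma_m)\in R_s$ for each node $v$ of each type $s$. Here $\sigma_i$ is the total weight of the children of $v$ which have the $i$th child type of $s$.

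A weighted tree \emph{embeds} in another if there is an injection on nodes which preserves the root, parents and types, and does not decrease weights.

\begin{definition}[Test]
A test is an unweighted tree $H$ of the root type, with a semilinear set $\Phi$ of weightings of $H$. A weighted tree $T$ passes the test if, for some $\ell\in\Phi$, the tree $(H,\ell)$ embeds in $T$ and has the same root weight as $T$.
\end{definition}

For a finite set $N$ of weighted trees of type $s$, let $\Av(s,N)$ be the set of weighted trees of type $s$ in which no member of $N$ embeds. Let $\Lambda(s,N)$ be the set of root weights of the valid trees in $\Av(s,N)$.

\begin{lemma}[Avoidance]
\label{lem:avoid}
There is no infinite strictly decreasing chain of sets $\Av(s,N)$. Each set $\Lambda(s,N)$ is effectively semilinear.
\end{lemma}
\begin{proof}
By the lemmas of Dickson and Higman~\cite{Higman} and induction on the height of $s$, embedding is a well-quasi-order on weighted trees of type $s$. The sets $\Av(s,N)$ are downward closed, which gives the first claim.

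Consider the finitely many subtrees rooted at nodes of members of $N$. The \emph{colour} of a weighted tree is the set of those subtrees which embed in it. A tree $S$ embeds in a tree $T$ of the same type iff its root weight is no greater and its immediate subtrees can be assigned to distinct children of $T$ whose colours contain them. This is a Presburger condition on the root weight of $T$ and the number of children of each type and colour.

It follows, by induction on the height of the type, that the root weights of valid trees of each type and colour form an effectively semilinear set. Indeed, if $P$ is this set for some child type and colour, then the possible pairs of total weight and number of such children form the monoid generated by $P\times\{1\}$. Finally, take the union over the colours disjoint from $N$.
\end{proof}

\subsection{A refinement procedure for tests}

The procedure below either increases all relevant quantities together, or finds one which is bounded and simplifies the problem. This style of argument is familiar from vector addition systems~\cite{Kosaraju} and prequadratic constraints~\cite{GMWK}.

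\begin{proposition}[Tests are decidable]
\label{prop:tests}
Given a tree system and finitely many tests, it is decidable whether every valid tree of the root type passes some test.
\end{proposition}
\begin{proof}
Call a valid tree of the root type a \emph{counterexample} if it passes no test. Let $r\ge1$ bound the number of nodes in a test.

\emph{Schemes.} A scheme consists of an unweighted tree $G$ of the root type, a semilinear set $Y$ of weightings of $G$, and a finite list of \emph{classes} $(v,s,N,L)$. In a class, $v$ is a node of $G$, $s$ is a child type of the type of $v$, $N$ is a finite set of weighted trees of type $s$, and $L\subseteq\Lambda(s,N)$ is linear. A \emph{branch} of this class is a valid tree in $\Av(s,N)$ with root weight in $L$.

Let $y\in Y$ and let $J$ be a finite family of branches, each assigned to its class. Write $G[y,J]$ for the tree $G$ weighted by $y$, with each branch attached below the node of its class. The trees of the scheme are the valid trees of this form.

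The \emph{classes for} $(v,s,N)$ are the classes $(v,s,N,L)$, where $L$ ranges over a decomposition of $\Lambda(s,N)$ into linear sets. The initial scheme has a single node $v$, all weightings, and the classes for $(v,s,\emptyset)$ for each child type $s$. It contains every valid tree of the root type.

To \emph{promote} $p$ branches of a class $(v,s,N,L)$, add to $G$ new children $w_1,\dots,w_p$ of $v$ of type $s$, with unconstrained weights. Then add the classes for $(w_i,s',\emptyset)$, for each $i$ and each child type $s'$ of $s$. This allows the roots of any $p$ branches of the class to be treated as nodes of $G$.

\emph{Forms.} For each test, close $\Phi$ upwards in all coordinates except those of the root. Describe the result by inequalities and congruences, with one modulus $q$ for all tests. The tree $G[y,J]$ passes the test iff this formula holds of the weights along some embedding of the unweighted tree $H$. Regard $y$ as variable and the weights in $J$ as constant. The linear parts of the inequalities then depend only on the partial map from $H$ to $G$, for which there are finitely many choices.

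Hence $G$ determines a finite set of integer linear \emph{forms} $f$ with the following property. For every $J$, the condition that $G[y,J]$ passes some test is a computable Boolean combination of congruences modulo $q$ and comparisons of the values $f(y)$ with constants. Only the Boolean combination and the constants depend on $J$. A form is \emph{live} if it is not constant on $Y$. To \emph{freeze} a live form is to restrict $Y$ to one value of that form.

\emph{One step.} A step either finds a counterexample, or replaces a scheme by finitely many schemes which together contain all its counterexamples. First split $Y$ into finitely many parts and treat each separately. In this way, assume that $y$ is constant modulo $q$ on $Y$ and that each form has constant sign on $Y$. Splitting creates no live forms.

Let the linear set of class $c$ have base $b_c$ and periods $p_{c,j}$. Let $Z$ be the set of vectors $(y,(n_c),(m_{c,j}))$ satisfying the following conditions: $y\in Y$; $m_{c,j}=0$ whenever $n_c=0$; and the relations $R_s$ hold at the nodes of $G$ when the branches of each class $c$ have total weight $n_cb_c+\sum_jm_{c,j}p_{c,j}$. The set $Z$ is semilinear. Each tree of the scheme yields a vector in $Z$, in which $n_c$ counts the branches of class $c$. Decompose $Z$ into linear sets. For each such set $Z'$, the counterexamples with a vector in $Z'$ are treated by one of three cases.

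\emph{Case 1: some $n_c$ is constant on $Z'$.} Promote that number of branches of $c$ and delete $c$.

\emph{Case 2: some live form is constant on $Z'$.} Freeze it at that value.

\emph{Case 3: otherwise.} Each $n_c$, and $|f(y)|$ for each live $f$, is linear, nonnegative and not constant on $Z'$. So no period of $Z'$ decreases it and some period increases it. For $\tau\ge1$, add $\tau$ times the sum of all periods to the base of $Z'$. In the resulting vector, all these quantities are at least $\tau$, while each $m_{c,j}$ is at most a constant multiple of $\tau$.

Distribute the $m_{c,j}$ copies of each period as evenly as possible among $n_c$ copies of $b_c$. The root weights obtained lie in a computable finite set which is independent of $\tau$. For each class and each such weight, find one branch by enumeration. It exists because $L\subseteq\Lambda(s,N)$. This yields valid trees $T_\tau=G[y_\tau,J_\tau]$, whose branches all come from one finite stock.

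There are finitely many families $J$ of at most $r$ branches from the stock. Choose $\theta\ge1$ greater than the absolute values of all the constants in their comparisons. Call $y\in Y$ \emph{large} if $|f(y)|\ge\theta$ for every live $f$. For each of these families, whether $G[y,J]$ passes some test is the same for all large $y$. Note that $y_\theta$ is large.

If $T_\theta$ passes no test, then report it as a counterexample. Otherwise, a successful embedding meets a family $J$ of at most $r$ branches of $T_\theta$. So $G[y,J]$ passes some test for all large $y$. Consider a tree $T=G[y,J']$ of the scheme with $y$ large. Suppose each member of $J$ embeds in at least $r$ branches of $T$ of its own class. Distinct branches can then be chosen greedily, so $G[y,J]$ embeds in $T$ with the same root weight, and $T$ passes a test.

Hence, in every counterexample, either $y$ is not large, or some $S\in J$ embeds in fewer than $r$ branches of its class $c=(v,s,N,L)$. The first possibility is covered by one scheme for each live form and each value of absolute value less than $\theta$, obtained by freezing. The second is covered by one scheme for each $S\in J$ and each $p<r$: promote $p$ branches of $c$, then replace $c$ by the classes for $(v,s,N\cup\{S\})$. Observe that $\Av(s,N\cup\{S\})$ is strictly smaller than $\Av(s,N)$, since it omits $S$.

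\emph{Termination and correctness.} Say that one class is below another if its type is a proper descendant, or if it has the same type and a strictly smaller set $\Av$. By Lemma~\ref{lem:avoid} this order is well founded, hence so is its multiset extension~\cite{DM}. Each new scheme either has a smaller multiset of classes, or has the same tree $G$, the same classes and fewer live forms. By K\"onig's lemma the procedure stops. Any tree which it reports is a counterexample. No step loses a counterexample, so if no scheme remains then there is none.
\end{proof}

\subsection{Comparison with a flat query}

The two ingredients are now combined. Bricks summarise each subtree of an unfolding by a vector. A test keeps intact the few nodes whose names are chosen by the outer selects of the flat query.

\begin{theorem}[Comparison with a flat query is decidable]
\label{thm:main}
Given pure queries $U$ and $V$, at least one of which is flat, it is decidable whether $U\le V$ and whether $U\sim V$.
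\end{theorem}
\begin{proof}
It suffices to decide $U\le V$. By Lemma~\ref{lem:normal}, assume that $U$ is a pattern $t$ and that $V$ is a sum of patterns. Let $K_0$ be the set of free names of $t$ and $V$. For a type $s$ of $t$, let $B_s$ be its base. Let $K_s$ consist of $K_0$ and the names bound at the heads of $s$ and its ancestors.

Suppose that $t$ is flat. Identify the names created by the root with the names bound there. The labels $E(T)$ then form the linear set $B_t+\sum_{s\ne t}\N B_s$ in $M_{K_t}^n$, where $n$ bounds the size of the bases. Its inclusion in $\sem V$ is decidable by Lemma~\ref{lem:slices}.

Now suppose that $V$ is flat and that $t$ has depth $d$. Let $k\ge1$ bound the size of the bases in $V$. Let $u$ bound the number of names bound at the root of a pattern of $V$.

\emph{The tree system.} Work upwards through the types of $t$. For a type $s$, choose $m_s\ge1$ which is at least $n_{s'}$ for each child type $s'$. If $s$ has parent $p$, apply Lemma~\ref{lem:bricks} to $k$, $m_s$ and $K_p\subseteq K_s$ to obtain $n_s$. The weights of type $s$ are the multisets of the corresponding bricks. The weights of the root type are the elements of $M_{K_t}^{m_t}$, and there $\glue$ denotes the identity. Validity at a node $v$ of type $s$ requires that $\lambda(v)$ is faithful, unless $s=t$, and that
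\begin{equation}
\label{eq:valid}
\glue(\lambda(v))=B_s+\sum_{w\text{ child of }v}\cut(\lambda(w))\qquad\text{in }M_{K_s}^{m_s}.
\end{equation}
These conditions are semilinear. By Lemma~\ref{lem:bricks}, every unfolding has a valid weighting, which is constructed from the leaves upwards.

Let $T$ be valid, and let $v$ be a node of type $s$ with parent type $p$. Let $E_v\in M_{K_s}$ be the label contributed by the subtree at $v$, where the names created by $v$ and its ancestors are written as the bound names of which they are copies. Then
\begin{equation}
\label{eq:summary}
\cut(\lambda(v))\Rightarrow_{K_p}E_v.
\end{equation}
Indeed, $E_v=B_s+\sum_wE_w$ in $M_{K_s}$. So $\glue(\lambda(v))\Rightarrow_{K_s}E_v$, by induction, equation~\eqref{eq:valid} and Lemma~\ref{lem:faithful}(1). By Lemma~\ref{lem:faithful}(2) the same holds over $K_p$. Faithfulness of $\lambda(v)$ and transitivity give~\eqref{eq:summary}.

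\emph{The tests.} Let $H$ be an unfolding of $t$, and let $K_H$ consist of $K_0$ and the names created in $H$. For a node $v$ of type $s$, define $\iota_v\colon M_{K_s}\to M_{K_H}$. This map replaces the bound names in $K_s$ by the copies created by $v$ and its ancestors, and keeps the names outside $K_s$ outside $K_H$. It is additive, preserves the size of components and, by Lemma~\ref{lem:faithful}(3), preserves faithful covers. For any weighting $\ell$ of $H$, define the \emph{remainders}
\[
\rho_v(\ell)=\glue(\ell(v))-\sum_{w\text{ child of }v\text{ in }H}\cut(\ell(w)).
\]
If all remainders are nonnegative vectors, let $E_H(\ell)=\sum_{v\in H}\iota_v(\rho_v(\ell))$ in $M_{K_H}$. Let $\Phi_H$ be the set of weightings for which $E_H(\ell)$ is defined and belongs to $\sem V$. This set is effectively semilinear by Lemma~\ref{lem:slices}. The tests are the pairs $(H,\Phi_H)$ where $H$ has at most $1+ud$ nodes.

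Suppose that $H$ is a nonempty set of nodes of a valid tree $T$, closed under ancestors. By~\eqref{eq:valid}, the remainder $\rho_v(\lambda|_H)$ is the base at $v$ plus the sum of $\cut(\lambda(w))$ over the children $w$ of $v$ outside $H$. Over $K_H$, the label $E(T)$ is the sum of the same bases and of the labels $\iota_v(E_w)$ for the same children. Hence~\eqref{eq:summary} gives
\begin{equation}
\label{eq:marked}
E_H(\lambda|_H)\Rightarrow_{K_H}E(T).
\end{equation}
It remains to prove that a valid tree $T$ passes a test iff $E(T)\in\sem V$. The theorem then follows from Lemma~\ref{lem:normal} and Proposition~\ref{prop:tests}.

\emph{An accepted tree passes a test.} Let $E(T)=h(E(S))$, where $S$ is an unfolding of a pattern of $V$ and $h$ substitutes for the fresh names created in $S$. The root of $S$ creates at most $u$ names. Let $H$ consist of the root of $T$, the nodes of $T$ which create the images of these names, and their ancestors. Then $H$ has at most $1+ud$ nodes.

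Let $D$ be the result of applying $h$ to just those names of $E(S)$ which it sends into $K_H$. Then $D\in\sem V$ and $D\to_{K_H}E(T)$. Since $V$ is flat, each name of $D$ outside $K_H$ is created by a leaf of $S$, and occurs only in the base of that leaf. Thus $D\in M_{K_H}^k$. By~\eqref{eq:marked}, $D$ covers $E_H(\lambda|_H)$, which therefore lies in $\sem V$. So $T$ passes the test for $H$.

\emph{A tree which passes a test is accepted.} Identify $H$ with its image in $T$. So some $\ell\in\Phi_H$ satisfies $\ell\le\lambda|_H$, with equality at the root. Raise $\ell$ to $\lambda|_H$ one brick at a time, completing each node before starting its children.

Adding a brick $b$ at a node $w$ with parent $v$ adds $b$ to $\rho_w$ and subtracts $\cut(b)$ from $\rho_v$. The new remainder at $v$ is at least $\rho_v(\lambda|_H)\ge0$, because $v$ has its final weight and its children have at most their final weights. So $E_H(\ell)$ remains defined. The only change is that a summand $\iota_v(\cut(b))$ is replaced by $\iota_w(b)$. This is the effect of a map which fixes $K_H$ and sends the private copies in that summand to the corresponding names created by $w$. By Lemma~\ref{lem:labels}, the label stays in $\sem V$. At the end $E_H(\lambda|_H)\in\sem V$, and~\eqref{eq:marked} gives $E(T)\in\sem V$.
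\end{proof}

\section{An encoding of arithmetic in nested queries}
\label{sec:limits}

The flat query in Section~\ref{sec:decide} detects a row which is too long. With a second iteration, a query can also detect a row which is too short. The inequality $z\le xy$ then becomes an equation. Representing a product by many equal groups is a known device, used for instance for tree automata with global constraints~\cite{BCGJV}.

\subsection{Undecidability of the order}

By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, from an index of a recursively enumerable set $A\subseteq\N$ one can compute a finite system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=x_l$, such that $A$ is the set of values of $x_1$ in its solutions over $\N$. Emptiness of $A$ is $\Pi^0_1$-complete and finiteness of $A$ is $\Sigma^0_2$-complete~\cite{Soare}.

Take a constant triple $X_i$ for each variable. For each multiplicative equation $e$, take triples $\row_e(a)$ and $\cell_e(a)$ with subject $a$ and a constant object. All these kinds of triple have distinct constant predicates. The number of triples of a kind in a label is indicated by $\#$. Define
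\[
U_A=\bigotimes_i\iter X_i\ \otimes\ \bigotimes_e\iter\sel a\bigl(\row_e(a)\otimes\iter\cell_e(a)\bigr),
\]
and let $U_A^{-j}$ be $U_A$ without the factor $\iter X_j$.

The \emph{linear conditions} on a label are the linear equations of the system, applied to the numbers $\#X_i$, together with $\#\row_e=\#X_i$ and $\#\cell_e=\#X_l$ for each equation $e$ of the form $x_ix_j=x_l$. The count vectors which violate these conditions form a semilinear set, which is described by a commutative regular expression without nested stars. Substitute $X_i$, $\sel a\row_e(a)$ and $\sel a\cell_e(a)$ for its letters. The result is a flat query $V_{\mathrm{lin}}$, which accepts exactly the labels over these kinds that violate a linear condition.

Write $W^+$ for $W\otimes\iter W$. In the following, $j$ is the index of the second factor in $e$.
\begin{align*}
\mathit{Bad}_e(a)&=\row_e(a)\otimes\iter\bigl(\cell_e(a)\otimes X_j\bigr)\otimes\bigl(\cell_e(a)^+\oplus X_j^+\bigr)\\
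V_A&=V_{\mathrm{lin}}\oplus\bigoplus_e\Bigl(\bigl(\sel a\mathit{Bad}_e(a)\bigr)\otimes U_A^{-j}\Bigr)
\end{align*}
Both $U_A$ and $V_A$ are pure and have depth at most two.

\begin{lemma}[Counterexamples are solutions]
\label{lem:dioph}
The values of $\#X_1$ on $\sem{U_A}\setminus\sem{V_A}$ are exactly the elements of $A$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:labels} and~\ref{lem:normal}, every label in the difference is an image of some $E(T)$ in the difference, with the same counts. In $E(T)$ each triple $\row_e(a)$ occurs at most once. If $\mathit{Bad}_e(a)$ consumes that triple, then $U_A^{-j}$ can consume no triple $\cell_e(a)$ and no $X_j$. So the summand for $e$ accepts $E(T)$ iff some row of $e$ has a number of cells different from $\#X_j$.

Hence $E(T)\notin\sem{V_A}$ iff the linear conditions hold and, for each $e$, every row has exactly $\#X_j$ cells. In that case $\#X_l=\#X_i\cdot\#X_j$, so the counts solve the system. Conversely, every solution determines such an unfolding.
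\end{proof}

Together with Theorem~\ref{thm:main}, the next result shows that the order between pure queries of depths at most $d$ and $d'$ is decidable exactly when $\min(d,d')\le1$.

\begin{theorem}[Depth two is undecidable]
\label{thm:undecidable}
The relations $\le$ and $\sim$ on pure queries are $\Pi^0_1$-complete. They remain so when both queries have depth at most two.
\end{theorem}
\begin{proof}
Membership of a label in $\sem U$ is decidable by Lemma~\ref{lem:slices}, so both relations are $\Pi^0_1$. By Lemma~\ref{lem:dioph}, $A$ is empty iff $U_A\le V_A$, that is, iff $U_A\oplus V_A\sim V_A$.
\end{proof}

Thus no sound proof system with a recursively enumerable set of theorems derives all valid equations of depth two. This applies in particular to any sound extension of commutative Kleene algebra by finitely many effective, finitary rules for select.

Disequality gives another way to reserve all the cells of a row. The constraint $a\ne b$ has the label $\I$ if the names differ, and has no label otherwise. The first two claims of Lemma~\ref{lem:labels} still hold, but closure under maps fails.

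\begin{proposition}[Disequality is undecidable]
\label{prop:diseq}
For flat queries without continuations which may use constraints $a\ne b$, the relations $\le$ and $\sim$ are undecidable.
\end{proposition}
\begin{proof}
Let $O$ be the tensor of all the queries $\iter X_i$, $\iter\sel b\row_e(b)$ and $\iter\sel b\cell_e(b)$. It accepts every label over these kinds. Let $O^{-j}$ omit $\iter X_j$. Let the suffix $[\row_e\ne a]$ or $[\cell_e\ne a]$ indicate that the constraint $b\ne a$ is inserted under the select of the corresponding factor. Let $V'$ be the sum of $V_{\mathrm{lin}}$ and, for each $e$, the following three queries.
\[
\sel a\bigl(\row_e(a)^2\otimes O\bigr)\qquad
\sel a\bigl(\cell_e(a)\otimes O[\row_e\ne a]\bigr)\qquad
\sel a\bigl(\mathit{Bad}_e(a)\otimes O^{-j}[\cell_e\ne a]\bigr)
\]
These detect, respectively, a repeated row, a cell without a row, and a row whose number of cells differs from $\#X_j$. As in Lemma~\ref{lem:dioph}, some label of $O$ is not a label of $V'$ iff the system has a solution. Since $V'\le O$, each of $O\le V'$ and $O\sim V'$ holds iff $A$ is empty.
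\end{proof}

In the terminology of~\cite{HJLP}, this proof shows that universality of semi-linear sets of data vectors is undecidable, even when each letter carries at most one atom.

\subsection{The problem of denesting}

The results above separate the removal of all nesting from the removal of only some of it. That the depth hierarchy is strict for rational sets of data vectors is due to Danieli~\cite{Danieli}. The following concerns the recognition of its levels for pure queries.

\begin{theorem}[Denesting]
\label{thm:depth}
There is a procedure which, given a pure query, returns a bisimilar flat pure query if one exists, and otherwise does not halt. For each fixed $d\ge2$, the set of pure queries bisimilar to a pure query of depth at most $d$ is $\Sigma^0_2$-complete.
\end{theorem}
\begin{proof}
For the first claim, enumerate the flat pure queries and apply Theorem~\ref{thm:main} to each. For the second, membership in $\Sigma^0_2$ follows from Theorem~\ref{thm:undecidable}. Hardness is by reduction from finiteness of $A$.

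Take new predicates $\mathit{next}_1,\dots,\mathit{next}_{d+1}$, and call a triple with predicate $\mathit{next}_i$ an edge of level $i$. Define the following queries, where $1\le i\le d+1$.
\begin{gather*}
Q_{d+2}(a)=\I\qquad
Q_i(a)=\iter\sel b\bigl((a\ \mathit{next}_i\ b)\otimes Q_{i+1}(b)\bigr)\qquad
Q=\sel aQ_1(a)\\
\Edge=\bigoplus_i\sel a\sel b(a\ \mathit{next}_i\ b)\\
W=(U_A\otimes Q)\ \oplus\ (V_A\otimes\iter\Edge)\ \oplus\ \bigl(U_A^{-1}\otimes\iter(X_1\otimes\Edge)\otimes\Edge^+\bigr)
\end{gather*}
Let $E\in\sem{U_A}$ and $F\in\sem Q$. The label $E\otimes F$ is rejected by the last two summands iff $E\notin\sem{V_A}$ and the number of edges in $F$ is at most the value of $\#X_1$ on $E$.

Suppose that $A$ is bounded by $m$. By Lemma~\ref{lem:dioph}, only labels of $Q$ with at most $m$ edges are needed in the first summand. These come from finitely many unfoldings, so they are described by a query without iteration. Hence $W$ is bisimilar to a query of depth at most two.

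Suppose that $A$ is infinite and that $W\sim W'$, where $W'$ is a sum of patterns. Choose $n$ greater than the number of names bound at the head of any type in $W'$. Let $F\in\sem Q$ be the complete $n$-ary tree of height $d+1$ on fresh URIs. By Lemma~\ref{lem:dioph}, there is $E\in\sem{U_A}$ such that only the first summand accepts $E\otimes F$. Write $E\otimes F=h(E(T))$, where $T$ unfolds a pattern of $W'$ and $h$ substitutes for the created names.

The label $E(T)$ lies in $\sem W$. By Lemma~\ref{lem:labels} it is rejected by the last two summands, since its image is. So its edges form a label $F'\in\sem Q$ with $h(F')=F$. In $F'$, the edges of level one share their subject, and every other subject is the object of an edge. In $F$, the objects of the edges are distinct from each other and from the root. Hence $h$ is injective on the vertices of $F'$, so $F'$ is also a complete $n$-ary tree of height $d+1$. Its vertices are created names, because $h$ fixes the free names of $W'$ and the vertices of $F$ are fresh.

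Finally, if a complete $n$-ary subtree of $F'$ of height $j$ has all its vertices created in the subtree of $T$ at a node $v$, then the latter subtree has height at least $j$. This is trivial for $j=0$. For $j>0$, the node $v$ creates fewer than $n$ names, so one of the $n$ immediate subtrees of the complete tree has no vertex created by $v$. That subtree is connected, and names created in the subtrees of different children of $v$ never share a triple. So all its vertices are created in the subtree of one child, and induction applies. Thus $T$ has height at least $d+1$, and $W'$ has depth greater than $d$.
\end{proof}

\section{Conclusion}

The failure of denesting noticed by Horne and Sassone marks the boundary of decidability for pure queries. Every equation or inequation with one flat side can be decided, whatever the depth of the other side. Two nested iterations on both sides suffice to encode Diophantine equations, as do disequality constraints in flat queries.

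The positive result depends on the closure of pure queries under the identification of names. This closure allows labels to be cut into bounded bricks. It also makes the remaining nonlinear conditions monotone, so that a refinement procedure terminates.

Some questions are not settled here. The procedure relies on well-quasi-orders, and no complexity bound is claimed. It does not cover queries with continuations. Lastly, the existence of a flat form is shown only to be semi-decidable, and whether it is decidable remains open.

\end{document}
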